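# Trading Gaze Targets for Head Roll: Minimax Calibration of a Pose-Dependent Bias in Appearance Based Gaze Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Appearance-based gaze estimators have a subject-dependent bias. Chen and Shi treat it as a constant and calibrate it while the user looks at the camera and rotates the head. They trace the bias to two sources, the anatomy of the eye and the appearance of the subject. This paper asks how many gaze targets are needed when neither contribution is constant. We model the bias as an unknown β-smooth function of the direction of the eye in the head, plus another of the head pose, and we treat rotations exactly. With $N$ images, no choice of targets gives a mean squared error below the order $N^{-\beta/(\beta+1)}$. We prove that one target attains this order, provided that it is not the camera and that the user rolls the head. For a roll amplitude $\rho$, the additional error with one target has exact order $\min\{1,1/(N\rho^4)\}$. With two targets it has order $\min\{1,1/(N\rho^2)\}$, up to a logarithm. Without roll, three targets are necessary and sufficient. With the camera as the only target, the worst-case error does not tend to zero.

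## 1 Introduction

Gaze can be estimated from ordinary camera images, but a network trained on many people makes systematic errors on each new one. Personal calibration reduces these errors. Every calibration target costs time and attention, so we would like to use as few as possible.

Chen and Shi [1] measure the complexity of a calibration set by its numbers of targets, images per target and head positions. Their gaze decomposition adds a constant subject-dependent bias to a subject-independent estimate. They find that one target suffices for this correction, that rotating the head helps, and that the camera is a convenient target. They also argue that one target carries too little information to support richer corrections.

Their explanation of the bias suggests a particular richer correction. One part of the bias comes from the eye, so it may vary as the eye turns in the head. The other comes from appearance, so it may vary with the direction from which the camera sees the face. When a user fixates a target and rotates the head, both directions change together. Can calibration separate the two parts, and how many targets does it take?

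The answer depends on head roll, the rotation that image normalization removes. Roll moves an off-camera target along an arc in the normalized image while leaving the normalized head pose unchanged. It can therefore substitute for additional targets. We determine how much roll replaces how many targets.

## 2 Related Work

### 2.1 Calibration of Gaze Estimators

Non-constant corrections are common. Liu et al. [3] describe an affine one. Lu et al. [4] learn the bias due to head pose from a short video, and Zhang [5] adds a pose-dependent residual to a calibrated estimate. These two works are precedents for our additive model. For head-mounted trackers, CalibMe [6] and GazeField [7] use one target and head motion to sweep the range of the eye. There the eye camera moves with the head, so there is no viewing direction to separate.

These studies are empirical. We know of no earlier minimax analysis of the number of gaze targets.

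### 2.2 Additive Models and Self-Calibration

Classical rates for additive regression assume a joint density bounded below [8]. Our covariates lie on a set of measure zero. Dong and Ma [9] bound the ratio of test error to training error for additive models by an inverse spectral gap, for discrete or Gaussian covariates. With one target, any bound of this kind must multiply the calibration error by a factor of order at least $\rho^{-4}$. We show that the true cost is only an additive term.

Separating two functions from shifted sums also arises in calibrating astronomical detectors, where Arendt et al. [10] compare shift patterns numerically. Yismaw et al. [11] optimize shifts for wavefront sensing, and Johnstone and Raimondo [12] find minimax rates for the related problem of boxcar deconvolution. The shifts in these works commute. Ours do not, and the three-target result uses this.

Our proofs adapt several known ideas:

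- the duality between deterministic recovery and linear estimation [13];
- anisotropic neighborhoods defined by vector fields [14];
- small steps built from commutators, as in the Solovay–Kitaev algorithm [15];
- the bounded variance of relative measurements on lattices of dimension at least three [16].

## 3 Methodology

### 3.1 Normalization and Head Kinematics

We consider one head position. Choose camera coordinates whose third axis points from the eye to the camera. A direction with yaw and pitch $g=(g_1,g_2)$ is the unit vector
$$(\cos g_2\sin g_1,\ \sin g_2,\ \cos g_2\cos g_1),$$
so the camera is at $g=0$.

The rotation from camera to head coordinates is a roll $\psi$ about the third axis, then a yaw $h_1$, then a pitch $h_2$ about the interocular axis. Normalization [2] removes the roll. A target $a$ therefore has normalized gaze $a^\psi$, obtained by rotating $a$ through $\psi$ about the third axis. We call $h=(h_1,h_2)$ the head pose.

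Write a direction in head coordinates as $(\sin x_1,\cos x_1\sin x_2,\cos x_1\cos x_2)$. With a suitable choice of signs, the eye-in-head direction at normalized gaze $g$ is exactly
$$x=F_g(h)=J(g_1+h_1,\,g_2)+(0,h_2),\tag{1}$$
where
$$J(\lambda,\phi)=\Big(\arcsin(\cos\phi\sin\lambda),\ \arctan\frac{\tan\phi}{\cos\lambda}\Big).$$
In particular $F_0(h)=h$, so $h$ is the direction of the camera as seen from the head.

### 3.2 Pose-Dependent Bias

Let $\hat t(X)$ be a fixed subject-independent estimate from an image $X$. We treat the two components of $g-\hat t(X)$ separately, and model each as
$$y=b(g,h)+\text{noise},\qquad b(g,h)=u(F_g(h))+v(h).\tag{2}$$
The noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent across images and of the poses. Constant $u$ and $v$ give the calibration model of [1].

Fix $\beta>0$, and let $\ell$ be the largest integer strictly below $\beta$. The Hölder norm $\|f\|_\beta$ on $\mathbb R^2$ is the sum of the sup norms of the derivatives of orders $0,\dots,\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. We assume only that $\|u\|_\beta,\|v\|_\beta\le1$.

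### 3.3 Calibration and Testing

Let $Q_r=[-r^\circ,r^\circ]^2$. Angles without a degree sign are in radians.

A calibration set has $T$ targets in $Q_{15}$, with repetitions allowed, and $S$ images per target. Thus $N=TS$. Independently for each image, $h$ is uniform on $Q_{45}$ and $\psi$ is independently uniform on $[-\rho,\rho]$, where $0\le\rho\le1$. For target $a$ we observe $(a^\psi,h,y)$.

During testing, gaze and head pose range over $Q_{15}$. The minimax error is
$$R=\inf_{\hat b}\ \sup_{\|u\|_\beta,\|v\|_\beta\le1}\ \sup_{g,h\in Q_{15}}\mathbb E\big(\hat b(g,h)-b(g,h)\big)^2.\tag{3}$$
Let $R_T(N,\rho)$ be the infimum of $R$ over placements of $T$ targets and roll amplitudes at most $\rho$.

## 4 Theoretical Analysis

Put $\gamma_N=N^{-\beta/(\beta+1)}$ and $1/0=\infty$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$ and $\rho$. The Supplementary Material establishes the following results.

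1. If the only target is the camera, then $R\asymp1$ for all $N$ and $\rho$.

2. For one target,
$$R_1(N,\rho)\asymp\gamma_N+\min\Big\{1,\frac1{N\rho^4}\Big\}.$$
Every fixed target in $Q_{10}$ other than the camera attains this order.

3. For two targets,
$$\gamma_N+\min\Big\{1,\frac1{N\rho^2}\Big\}\lesssim R_2(N,\rho)\lesssim\gamma_N+\min\Big\{1,\frac{\log(2/\rho)}{N\rho^2}\Big\}.$$

4. For $T\ge3$, we have $R_T(N,\rho)\asymp\gamma_N$, even when $\rho=0$. The lower bound holds even if every image has its own target.

One target is therefore as good as arbitrarily many, in order of magnitude, exactly when $\rho\gtrsim N^{-1/(4\beta+4)}$. A second target squares this threshold, up to a factor $\sqrt{\log N}$. A third removes it.

The exponents have a geometric explanation. We learn about $u$ by comparing images with the same head pose, because $v$ then cancels. One target gives comparisons along an arc whose length is of order $\rho$. Only the bending of the arc, of order $\rho^2$, reveals changes of $u$ across it. With two targets, there is still a nonconstant $u$ that only roll can reveal, but roll now reveals it at first order.

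Three targets give two independent displacements of the eye direction. On the sphere these do not commute. Their commutators supply finer displacements in both directions, so the targets can be much farther apart than the resolution at which the bias is recovered.

## 5 Conclusion

One gaze target can support a calibration with infinitely many parameters, at the best possible rate. The target must be off the camera, and the user must tilt the head as well as turn it. When the user looks at the camera, the eye direction equals the head pose, and only the sum $u+v$ is observed.

This is consistent with the experiments in [1]. Their single-target sets use the camera, or gaze labels within two degrees of a point, or head poses that differ only in yaw. Each lies in or near a case that we prove to be uninformative about the separation of $u$ and $v$. If the bias really is constant, the placement of the target does not matter in model (2).

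The results have limits. We have not tested model (2) on data, and it omits ocular counter-rolling [17], which can make the bias depend on roll directly. The constants are not optimized and may be large, especially for three targets. The three-target layout depends on $N$, through a spacing of order $N^{-1/(8\beta+8)}$. A logarithmic gap remains for two targets.

---

# Supplementary Material: Detailed Theoretical Analysis

## S.1 Preliminaries

Positive constants $c,C$ never depend on $N,\rho,u,v$. They may depend on $\beta$ and $\sigma$. In upper bounds they may also depend on $T$ and on any fixed target.

We write $\|f\|_A$ for the $L^2$ norm on a set $A$, $B(x,r)$ for a disc, and $\Delta_zf=f(\cdot+z)-f$. Let $\nu$ be the law of $(g,h)$ for a randomly chosen calibration image, and put
$$e=e(u,v)=(\mathbb E_\nu b^2)^{1/2}.$$

**Geometry.** With $q=\cos J_1\ge\cos\lambda$, the Jacobian of $J$ is
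$$J'=\frac1{q^2}\begin{pmatrix}q\cos\phi\cos\lambda&-q\sin\phi\sin\lambda\\ \sin\phi\cos\phi\sin\lambda&\cos\lambda\end{pmatrix}.\tag{4}$$
Since $\partial_\lambda J_1>0$, each $F_g$ is a diffeomorphism of the strip $|g_1+h_1|<90^\circ$ onto its image.

Suppose $|\lambda|\le65^\circ$ and $|\phi|\le15^\circ$. The diagonal entries of $q^2J'$ are positive, with product above $0.07$. The other two entries have opposite signs and size at most $0.26$. Hence
$$d^\top J'd\ge c\quad\text{for every unit vector }d.\tag{5}$$

Both roll and $J$ preserve the product of the cosines of the two coordinates, and $\cos^2 10^\circ>\cos15^\circ$. Therefore $a\in Q_{10}$ implies $a^\psi\in Q_{15}$, and $J(Q_{15})\supset Q_{10}$.

By (1), all eye directions in testing lie in
$$\Omega=[-30^\circ,30^\circ]\times[-32.5^\circ,32.5^\circ].$$
If $a\in Q_{10}$ and $F_a(h)\in\Omega$, then $|a_1+h_1|<30.6^\circ$ and $|J_2|<11.6^\circ$. Thus $F_a^{-1}(\Omega)$ lies in the interior of $Q_{45}$.

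**Smoothing.** Fix a smooth kernel $K$ supported in the unit disc, with integral one and vanishing moments of orders $1,\dots,\ell$. Put $K_\epsilon=\epsilon^{-2}K(\cdot/\epsilon)$. Taylor's theorem gives $|K_\epsilon*f-f|\le C\epsilon^\beta\|f\|_\beta$. By Cauchy–Schwarz, for every constant $m$,
$$|f(x)-m|\le C\epsilon^\beta\|f\|_\beta+C\epsilon^{-1}\|f-m\|_{B(x,\epsilon)}.\tag{6}$$
Only the Hölder norm on the disc is used. Fixed smooth changes of coordinates alter it by a bounded factor.

The next two lemmas are standard reductions; compare [13].

**Lemma 1.** *If $\|u\|_\beta,\|v\|_\beta\le C$ and $|b(g,h)|\ge H$ for some $g,h\in Q_{15}$, then $R\ge cH^2\min\{1,(Ne^2)^{-1}\}$.*

*Proof.* Compare $(0,0)$ with $t(u,v)$, where $t=\min\{1/C,\sigma/(\sqrt N e)\}$. The Kullback–Leibler divergence between the data laws is $Nt^2e^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, the minimum of their densities has integral at least $1/2$. The two squared errors of any estimate sum to at least $t^2H^2/2$. One of the two risks is therefore at least $t^2H^2/8$. ∎

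**Lemma 2.** *Let all targets lie in $Q_{10}$, let $0<\epsilon\le1/2$, and let $V\ge\epsilon^{-2}$. Suppose that for all $u,v$ of finite Hölder norm and all $x,x'\in\Omega$,*
$$|u(x)-u(x')|\le C\epsilon^\beta\|u\|_\beta+C\sqrt V\,e.\tag{7}$$
*Then $R\le C(\epsilon^{2\beta}+V/N)$.*

*Proof.* Fix $g,h\in Q_{15}$. Given $u,v$, some rolled target $g'\in Q_{15}$ satisfies $\|b(g',\cdot)\|_{Q_{45}}\le Ce$. Apply (6) with $m=0$ to $b(g',\cdot)$. Apply (7) to $b(g,h)-b(g',h)=u(F_g(h))-u(F_{g'}(h))$. This gives
$$|b(g,h)|\le C\epsilon^\beta(\|u\|_\beta+\|v\|_\beta)+C\sqrt V\,e.$$

Regard $b(g,h)$ as a linear functional on the subspace $\{(u,v,b)\}$ of $C^\beta\times C^\beta\times L^2(\nu)$. The Hahn–Banach and Riesz theorems give a function $w$ with $\mathbb E_\nu w^2\le CV$ such that, for all $u,v$,
$$|b(g,h)-\mathbb E_\nu[wb]|\le C\epsilon^\beta(\|u\|_\beta+\|v\|_\beta).$$
Estimate $b(g,h)$ by the average of $wy$ over the $N$ images. On the class in (3), its bias is at most $C\epsilon^\beta$ and its variance is at most $(4+\sigma^2)CV/N$. ∎

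Since $\Omega$ is compact and connected, it suffices to prove (7) in a neighborhood of each point of $\Omega$, provided the neighborhood does not depend on $N$ or $\rho$. Also, the estimate $\hat b=0$ always gives $R\le4$.

## S.2 Lower Bounds

**Theorem 1.** *Uniformly over the placement of the targets:*

*(a) $R\ge c\gamma_N$ for every $T$;*

*(b) $R\ge c$ if the only target is the camera;*

*(c) $R\ge c\min\{1,(N\rho^2)^{-1}\}$ if $T=2$;*

*(d) $R\ge c\min\{1,(N\rho^4)^{-1}\}$ if $T=1$.*

*Proof.* Fix a smooth $\chi\ge0$ supported in $B(0,1)$ and equal to one on $B(0,1/2)$.

For (a), take $u=0$ and $v=\epsilon^\beta\chi(\cdot/\epsilon)$, with $\epsilon=N^{-1/(2\beta+2)}$. Then $Ne^2\le C$, and Lemma 1 applies with $H=\epsilon^\beta$.

For the other parts, let $a$ be a target. We choose a function $u$ whose derivatives up to order $\ell+2$ are bounded by $C$ and whose oscillation on $Q_{10}$ is at least $c$. We then set $v=-u\circ F_a$. Both functions are cut off smoothly outside the bounded sets of arguments that occur. Since $b(g,0)=u(J(g))-u(J(a))$ and $J(Q_{15})\supset Q_{10}$, Lemma 1 applies with $H\ge c$. It remains to make $e$ small.

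For (b), we have $a^\psi=a=0$, so any such $u$ gives $e=0$.

For (c), coincident targets are covered by (d). Otherwise write the second target as $a'=a+\delta d$, with $\delta>0$ and $|d|=1$. For $x=F_a(h)$ with $|h_1|\le50^\circ$, define
$$\xi(x_1)=\frac{F_{a'}(h)-F_a(h)}{\delta}=\int_0^1J'\big(a+t\delta d+(h_1,0)\big)\,d\ \mathrm dt.\tag{8}$$
This field depends only on $x_1$ and has uniformly bounded derivatives of each order. By (5), $\xi\cdot d\ge c$.

To extend $\xi$ to $\mathbb R$, compose it with a smooth map $\pi$ into its interval of definition. Choose $\pi$ with bounded derivatives, with $0\le\pi'\le1$, and equal to the identity where $|h_1|\le45^\circ$. Put $\Phi(x)=x+\delta\xi(x_1)$. Then $\Phi\circ F_a=F_{a'}$ on $Q_{45}$.

The derivative $\partial_1\Phi_1$ lies between $1$ and a ratio of two values of $\partial_\lambda J_1$, so it is bounded below. Hence $\Phi$ is a diffeomorphism of the plane, and $\Phi^{\pm1}-\mathrm{id}=O(\delta)$ in each $C^k$ norm. By the chain rule and the discrete Gronwall inequality, the iterates $\Phi^n$ with $|n|\le C/\delta$ have uniformly bounded derivatives of each fixed positive order.

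For $0<r\le1$, set
$$u(x)=\delta\sum_{n\in\mathbb Z}\chi(\Phi^n(x)/r).$$
Each step increases $x\cdot d$ by at least $c\delta$, so on a fixed bounded set only terms with $|n|\le C/\delta$ contribute. Thus $u\circ\Phi=u$, and the derivatives of $u$ on that set have bounds that depend on $r$ but not on the targets. Steps have length at most $C\delta$, so $u(0)\ge cr$.

Within $Q_{10}$, the function $u$ vanishes outside the $Cr$-neighborhood of the polygonal path through the points $\Phi^n(0)$, $|n|\le C/\delta$. This path has bounded length, so the neighborhood has area at most $Cr$. For a small fixed $r$, the function $u$ therefore vanishes somewhere in $Q_{10}$, and its oscillation is at least $c$.

Now $b(a,\cdot)=b(a',\cdot)=0$ on $Q_{45}$. Hence $e\le C\rho$, which proves (c).

For (d), we may assume $a\ne0$. Let $d$ be the direction of $\partial_\psi a^\psi$ at $\psi=0$. Define $\xi$ by the integral in (8) with $\delta=0$, extend it as before, and let $\Phi^t$ be its flow. The same estimates apply to
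$$u(x)=\int_{\mathbb R}\chi(\Phi^t(x)/r)\,\mathrm dt.$$
Since $\xi\cdot\nabla u=0$, both $b(a^\psi,h)$ and its first $\psi$-derivative vanish at $\psi=0$. Thus $e\le C\rho^2$. ∎

## S.3 One Gaze Target

**Theorem 2.** *For one fixed target $a\in Q_{10}\setminus\{0\}$,*
$$R\le C\big(\gamma_N+\min\{1,(N\rho^4)^{-1}\}\big).$$

*Proof.* In proving (7) we may assume $0<\rho\le\rho_0$ for a small constant $\rho_0$. Indeed, restricting a larger roll range to $[-\rho_0,\rho_0]$ increases $e$ by at most a constant factor.

Put $\Phi_{\psi,\psi'}=F_{a^\psi}\circ F_{a^{\psi'}}^{-1}$. The function $v$ cancels in $b(a^\psi,h)-b(a^{\psi'},h)$. Hence, on a fixed neighborhood $\Omega'$ of $\Omega$,
$$\mathbb E\,\|u\circ\Phi_{\psi,\psi'}-u\|_{\Omega'}^2\le Ce^2,\tag{9}$$
where $\psi,\psi'$ are independent and uniform on $[-\rho,\rho]$.

*Step 1: the roll field turns.* The map $\Phi_{\psi,\psi'}$ is the evolution, from time $\psi'$ to time $\psi$, of a vector field $W_\psi$. View $x$ and $h_\psi=F_{a^\psi}^{-1}(x)$ as unit vectors in head coordinates. They make a fixed angle $\theta>0$, the angle between target and camera. Roll rotates $x$ about $h_\psi$, so
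$$W_\psi(x)=h_\psi\times x,\qquad |W_\psi(x)|=\sin\theta.$$

Hold $x$ fixed and differentiate in $\psi$. The identity $F_{a^\psi}(h_\psi)=x$ and $W_\psi\neq0$ give $\dot h_\psi\ne0$. The identity $h_\psi\cdot x=\cos\theta$ gives $\dot h_\psi\perp x$. Therefore $\dot W_\psi=\dot h_\psi\times x\ne0$. Since $|W_\psi|$ is constant, $W_\psi$ and $\dot W_\psi$ are linearly independent.

*Step 2: small translations.* Near a given point of $\Omega$, choose smooth coordinates in which $W_0=(0,1)$. Let $B_j$, $1\le j\le4$, be the discs of radius $jr$ about this point, for a small fixed $r$. By Step 1,
$$W_\psi(x)=\big(\kappa(x)\psi+O(\psi^2),\ 1+O(\psi)\big),\qquad\kappa(x)\ne0.$$

For $s\in[-1,1]^4$, let $z=\Phi_{\rho s_3,\rho s_4}\circ\Phi_{\rho s_1,\rho s_2}(x)-x$. Integrating the field shows that $(z_1/\rho^2,z_2/\rho)$ is smooth in $(x,s,\rho)$ up to $\rho=0$, where it equals
$$\Big(\frac{\kappa(x)}2(s_1^2-s_2^2+s_3^2-s_4^2),\ \ s_1-s_2+s_3-s_4\Big).$$
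At $s=(1,1,-1,-1)/2$ this map vanishes, and its derivatives in $s_1$ and $s_3$ are independent. Let $s$ be uniform. By the inverse function theorem with parameters, the law of the rescaled displacement dominates $c$ times Lebesgue measure on a square $[-2\eta,2\eta]^2$. This holds uniformly for $x\in B_4$ and $\rho\le\rho_0$, and we may take $\eta\le r/100$.

Define the boxes
$$E_t=\{z:|z_1|\le\eta t^2,\ |z_2|\le\eta t\}.$$
All the maps have bounded Jacobians and inverse Jacobians. Two uses of (9) therefore bound the average of $\|\Delta_zu\|_{B_4}^2$ over $z\in2E_\rho$ by $Ce^2$. For a fixed $z\in E_\rho$, write $z=z'+(z-z')$ and average over $z'\in E_\rho$. This gives
$$\|\Delta_zu\|_{B_3}\le Ce\qquad(z\in E_\rho).\tag{10}$$

If $\rho\le t\le1$ and $z\in2E_t$, then $z$ is a sum of $\lceil2t^2/\rho^2\rceil$ equal elements of $E_\rho$. Thus
$$\|\Delta_zu\|_{B_2}\le C(t/\rho)^2e.\tag{11}$$

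*Step 3: growing the box.* For $x\in B_1$, let $m_t(x)$ be the mean of $u$ on $x+E_t$. Jensen's inequality and (11) give
$$\|u-m_t(x)\|_{x+E_t}^2\le\frac1{|E_t|}\int_{2E_t}\|\Delta_zu\|_{B_2}^2\,\mathrm dz\le C(t/\rho)^4e^2.\tag{12}$$
Since $|E_t|=4\eta^2t^3$, it follows for $\rho\le t\le1/2$ that
$$|m_t(x)-m_{2t}(x)|\le|E_t|^{-1/2}\|u-m_{2t}(x)\|_{x+E_{2t}}\le Ct^{1/2}\rho^{-2}e.$$

Double $t$ repeatedly, from $\rho$ to a value $t_*\in(1/2,1]$. The bounds form a geometric series, so $|m_\rho(x)-m_{t_*}(x)|\le C\rho^{-2}e$. For $x,x'\in B_1$ with $x-x'\in E_{1/2}$, (11) also gives $|m_{t_*}(x)-m_{t_*}(x')|\le C\rho^{-2}e$.

Finitely many neighborhoods cover $\Omega$, so we may use one $\eta$ for all of them. Take
$$\epsilon=\eta\min\{\rho^2,N^{-1/(2\beta+2)}\}.$$
Then $B(x,\epsilon)\subset x+E_\rho$, and (6) and (12) give
$$|u(x)-m_\rho(x)|\le C\epsilon^\beta\|u\|_\beta+C\epsilon^{-1}e.$$
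Together these estimates prove (7) with $V=\epsilon^{-2}$. Lemma 2 and $R\le4$ complete the proof. ∎

## S.4 Two Gaze Targets

**Theorem 3.** *For the targets $(10^\circ,0)$ and $(0,10^\circ)$,*
$$R\le C\Big(\gamma_N+\min\Big\{1,\frac{\log(2/\rho)}{N\rho^2}\Big\}\Big).$$

*Proof.* Again assume $0<\rho\le\rho_0$. At $\psi=0$, roll changes only the pitch of the first target and only the yaw of the second. By (4), the first roll field $W$ is vertical and nonzero, while the second field $\widetilde W$ has a nonzero horizontal component.

Repeat Step 2 above in the original coordinates, using one map from each target. At $\rho=0$, the displacement divided by $\rho$ equals $(s_1-s_2)W+(s_3-s_4)\widetilde W$. This map vanishes and has rank two at $s=0$. The argument for (10) now gives
$$\|\Delta_zu\|_{B_3}\le Ce\qquad(|z|\le\eta\rho).\tag{13}$$

Put $\omega=\eta\rho/2$ and $f=K_\omega*u$. Since $\int K=1$ and $\int\nabla K=0$, (13) implies
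$$\|f-u\|_{B_2}\le Ce,\qquad\|\nabla f\|_{B_2}\le Ce/\rho.$$

For $x\in B_1$, let $m(x)$ and $m_f(x)$ be the means of $u$ and $f$ on $B(x,\omega)$. They differ by at most $Ce/\rho$. As in (12), $\|u-m(x)\|_{B(x,\omega)}\le Ce$. For $\epsilon\le\omega$, (6) therefore gives
$$|u(x)-m_f(x)|\le C\epsilon^\beta\|u\|_\beta+Ce/\epsilon.$$

Let $\bar f$ be the mean of $f$ on $B_2$. For $p\in B_2$, the potential estimate [18, Lemma 7.16] states that
$$|f(p)-\bar f|\le C\int_{B_2}\frac{|\nabla f(z)|}{|p-z|}\,\mathrm dz.$$
Average over $p\in B(x,\omega)$ and apply Cauchy–Schwarz:
$$|m_f(x)-\bar f|\le C\int_{B_2}\frac{|\nabla f(z)|}{|x-z|+\rho}\,\mathrm dz\le C\rho^{-1}\sqrt{\log(2/\rho)}\;e.$$
Thus (7) holds with $V=\epsilon^{-2}+\rho^{-2}\log(2/\rho)$. Take $\epsilon=\min\{\omega,N^{-1/(2\beta+2)}\}$ and apply Lemma 2. ∎

## S.5 Three Gaze Targets

**Theorem 4.** *There is an integer $M_0$, depending only on $\beta$, with the following property. Let $M=M_0+\lceil N^{1/(8\beta+8)}\rceil$, $\delta=1/M$ and $\phi=5^\circ$. With $\rho=0$, the targets*
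$$a=(0,\phi),\qquad a'=(\delta,\phi),\qquad a''=(0,\phi+\delta)$$
*give $R\le C\gamma_N$.*

*Proof.* Put $\epsilon=\delta^4\asymp N^{-1/(2\beta+2)}$ and $U=u\circ F_a$. We prove (7) for $U$, with $V=\epsilon^{-2}$, near an arbitrary interior point $h^*$ of $Q_{45}$. This suffices by Lemma 2 and compactness. Fix an integer $m$ such that
$$m\min\{\beta,1\}\ge4\beta+2.$$
The constant $M_0$ is chosen last.

*Step 1: commutators.* Define $\tau_0,\tau_1$ by $F_{a'}=F_a\circ\tau_0$ and $F_{a''}=F_a\circ\tau_1$. Subtracting the biases at two targets gives
$$\|U\circ\tau_i-U\|_{Q_{45}}\le Ce\qquad(i=0,1).\tag{14}$$
By (1) and (4),
$$\tau_0(h)=h+(\delta,0),\qquad\tau_1(h)=h+\delta Z(h_1)+O(\delta^2),$$
where
$$Z(\lambda)=(-\tan\phi\tan\lambda,\ \sec\lambda).$$

For $1\le k\le m$, set $\tau_{k+1}=\tau_0^{-1}\tau_k\tau_0\tau_k^{-1}$. We claim that for $k\ge1$,
$$\tau_k(h)=h+\delta^kZ_k(h,\delta),\qquad Z_k(h,0)=Z^{(k-1)}(h_1),\tag{15}$$
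where $Z_k$ is smooth and $Z^{(k-1)}$ denotes a derivative. This follows by induction: with $p=\tau_k^{-1}(h)$,
$$\tau_{k+1}(h)-h=\delta^k\big[Z_k(p+(\delta,0),\delta)-Z_k(p,\delta)\big].$$

Any two consecutive derivatives of $Z$ are linearly independent. To see this, let
$$f(\lambda)=\sec\lambda+\tan\lambda=\tan(\pi/4+\lambda/2).$$
This function and all its derivatives are positive on $(-\pi/2,\pi/2)$. Since $\phi\ne0$, $Z$ is an invertible linear image of $(f(\lambda),f(-\lambda))$. The $k$th derivative of this pair has signs $(+,(-1)^k)$, so consecutive derivatives cannot be parallel.

Fix concentric closed discs $B_1\subsetneq B_2$ about $h^*$ in the interior of $Q_{45}$. Assign size $\delta$ to $\tau_0^{\pm1}$, and size $\delta^k$ to $\tau_k^{\pm1}$ for $k\ge1$. Call a composition of these maps *short* if its sizes sum to at most a small constant $c_0$.

By (15), we can choose $c_0$ so that all partial compositions of a short map send $B_1$ into $B_2$ and have derivative within $1/2$ of the identity. Each $\tau_k$ is a product of boundedly many maps $\tau_0^{\pm1},\tau_1^{\pm1}$. Telescoping (14) therefore gives, for a short map $w$ with $L$ factors,
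$$\|U\circ w-U\|_{B_1}\le CLe.\tag{16}$$

*Step 2: a mean-square bound.* Define
$$(p_0,q_0)=(\tau_0,\tau_1),\qquad(p_k,q_k)=(\tau_{k+1},\tau_{k+2}^M)\quad(1\le k<m).$$
Let $r_0$ be a small constant. There are radii $r_k=C_k\delta^k$, $1\le k\le m$, with the following property. If $k<m$, $h\in B_1$ and $|h'-h|\le r_k$, then
$$|p_k^iq_k^j(h)-h'|\le r_{k+1}\quad\text{for some integers }|i|,|j|\le Cr_k\delta^{-k-1}.\tag{17}$$

For $k=0$, each step of $\tau_1$ raises the second coordinate by an amount comparable to $\delta$. Choose $j$ to match that coordinate within $C\delta$, and then choose $i$ to match the first.

For $k\ge1$ and $|i|,|j|\le CM$, (15) gives
$$p_k^iq_k^j(h)=h+\delta^{k+1}\big(iZ^{(k)}(h_1)+jZ^{(k+1)}(h_1)\big)+O(\delta^{k+1}+\delta^{2k}).$$
The two vectors are independent, and $2k\ge k+1$. Solving for real $i,j$ and rounding proves (17).

At level $k$, there are at most $C(r_k/r_{k+1})^2$ maps $w=p_k^iq_k^j$ in (17). Each has at most $CM^2$ factors, and each is short if $r_0$ and $\delta$ are small. Put $D_0=B(h^*,r_0/2)$. Obtain $D_{k+1}$ by enlarging $D_k$ by $Cr_k$, so that it contains every $w(D_k)$. For small $r_0$ and $\delta$, all these discs lie in $B_1$. Define
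$$I_k=r_k^{-2}\int_{D_k}\int_{B(h,r_k)}|U(h)-U(h')|^2\,\mathrm dh'\,\mathrm dh.$$

By (17), the integrand is at most
$$2\sum_w\mathbf 1\{|w(h)-h'|\le r_{k+1}\}\Big(|U(h)-U(w(h))|^2+|U(w(h))-U(h')|^2\Big).$$
Integrate, using (16) for the first term and the substitution $h\mapsto w(h)$ for the second. The result is
$$I_k\le CM^4e^2+CI_{k+1}.$$
Hölder continuity and the choice of $m$ give $I_m\le C\delta^{2(4\beta+2)}\|u\|_\beta^2$. Hence, if $\bar U$ is the mean of $U$ on $D_0$,
$$\|U-\bar U\|_{D_0}\le C\sqrt{I_0}\le CM^2e+C\delta^{4\beta+2}\|u\|_\beta.\tag{18}$$

*Step 3: spreading the kernel.* Applying (6) directly to (18) would lose a factor $M^2$. We avoid this by spreading the kernel over about $M^4$ locations.

Fix $h\in B(h^*,r_0/4)$. For a small constant $c_1$, let $j_*$ be the largest integer with $2^{j_*}\le c_1M$. For $1\le j\le j_*$, draw
$$w_j=\tau_4^{n_4}\tau_3^{n_3}\tau_2^{n_2}\tau_1^{n_1},$$
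with exponents uniform on $\{0,\dots,2^j-1\}$. All exponents, for all $j$, are independent. Put $\Psi_j=w_j\cdots w_1$ and $\Psi_0=\mathrm{id}$. The total size of $\Psi_j$ is at most $8c_1$. For small $c_1$, it is short and maps $B(h,\epsilon)$ into $D_0$.

Let $\mu_j$ be the expected push-forward of the signed density $K_\epsilon(h-\cdot)$ under $\Psi_j$. Then $\int\mu_j=1$, $\int|\mu_j|\le C$, and
$$|\mu_j(z)|\le C\epsilon^{-2}\Pr\big(|\Psi_j(h)-z|\le C\epsilon\big).$$

To bound this probability, condition on $\Psi_{j-1}(h)$ and let $1\le k\le4$. The field $Z^{(k-1)}$ does not vanish. For small $c_1$, the first $2^j$ iterates of a point under $\tau_k$ are therefore $c\delta^k$-separated. The later factors of $w_j$ move a point by at most $CM\delta^{k+1}=C\delta^k$, and $\epsilon\le\delta^k$. Given $n_1,\dots,n_{k-1}$, only boundedly many values of $n_k$ can thus lead to the event. Its probability is at most $C16^{-j}$.

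Combining the sup bound on $\mu_j$ with its $L^1$ bound gives
$$\|\mu_j\|_{D_0}\le C\epsilon^{-1}4^{-j}\qquad(0\le j\le j_*).\tag{19}$$
By independence, (16) and (19),
$$\Big|\int(\mu_j-\mu_{j-1})U\Big|=\Big|\mathbb E\int\mu_{j-1}\,(U\circ w_j-U)\Big|\le C2^{-j}\epsilon^{-1}e.$$
These terms sum to at most $C\epsilon^{-1}e$. At the last level, (18) and (19) give
$$\Big|\int\mu_{j_*}U-\bar U\Big|\le C\epsilon^{-1}M^{-2}\big(M^2e+\delta^{4\beta+2}\|u\|_\beta\big)=C\epsilon^{-1}e+C\epsilon^\beta\|u\|_\beta.$$

Finally, $\int\mu_0U=K_\epsilon*U(h)$ is within $C\epsilon^\beta\|u\|_\beta$ of $U(h)$. Therefore
$$|U(h)-\bar U|\le C\epsilon^\beta\|u\|_\beta+C\epsilon^{-1}e\qquad\text{for all }h\in B(h^*,r_0/4).$$
This proves (7), and Lemma 2 gives $R\le C\gamma_N$. ∎

For $T>3$, repeating these targets changes $e$ by at most a constant factor. Theorems 1–4, together with $R\le4$, prove the four statements of Section 4.
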